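# Exact Superresolution Exponents for Spline Weights

Claude

*Autonomous unpublished manuscript*

Let the weight functions in the Markov moment problem be a basis for a space of continuous splines of degree $d\ge1$ on an interval divided into $m$ cells. A density $0\le\bar x\le1$ can then be determined by its moments even though the square-root estimate of Lewis fails. For every density determined by its moments, we show that moment errors of size $\delta$ allow an $L_1$ error of exact order $\delta^{1/\gamma}$. The integer $\gamma$ is computed from the jumps of $\bar x$ by a finite counting procedure. For simple knots, the values of $\gamma$ at nonconstant densities are precisely $2(d+1)^k$, $0\le k<m$. For each of these spline spaces, the best exponent that holds with one constant for all determined densities is $(d+1)^{-m}$.

## 1. INTRODUCTION

Let $a=(a_1,\dots,a_n)^T$ be a vector of integrable weight functions on a finite measure space $S$, and call a measurable function $x\colon S\to[0,1]$ a *density*. The accuracy with which moments locate a density $\bar x$ is measured by

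$$\omega(\delta)=\sup\Big\{\|x-\bar x\|_1 \;\Big|\; 0\le x\le 1,\ \Big\|\int(x-\bar x)a\Big\|\le\delta\Big\}.\tag{1.1}$$

We call $\bar x$ *determined* if $\omega(0)=0$. Following work of Gamboa and Gassiat [5], Lewis [8] proved that $\omega(\delta)=O(\delta^{1/2})$ when $\bar x=\chi_{\{g>0\}}$ for some $g=\lambda^Ta$ that is nonzero a.e. and for which $\{|g|\le\varepsilon\}$ has measure $O(\varepsilon)$. Putinar [10] adapted the argument to polynomial weights of degree at most $d$ on a cube, obtaining an exponent of at least $1/(d+1)$.

The function $g$ comes from a supporting hyperplane. For polynomials, and for the Haar systems discussed in [8], it is automatically nonzero a.e. For splines it need not be. This note asks what the rate of superresolution is in that case.

**Example.** Let $S=[0,m]$, let the weights be the $m+1$ hat functions with nodes at the integers, and let $\bar x$ take the values $1,0,1,\dots$ on successive unit cells. The first moment is as large as possible, so any density $x$ with the same moments equals $1$ on $[0,1]$. The second moment then forces $x=0$ on $[1,2]$, and so on. Thus $\bar x$ is determined. However, a combination of the weights with the sign pattern of $\bar x$ vanishes at each interior node, and hence throughout $[1,m-1]$. We shall find that

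$$\omega(\delta)\asymp\delta^{1/\gamma},\qquad \gamma=2^{\lfloor m/2\rfloor}.$$

With twenty cells, the exponent is $1/1024$.

Theorem 2.4 gives the exact order of $\omega$ for every determined density and every space of continuous splines of degree $d\ge1$ on an interval. Section 3 identifies the worst densities and finds the best estimate that is uniform in $\bar x$. It shows that the loss is not confined to degenerate densities: even among those satisfying the hypotheses of [8], no uniform exponent exceeds $(d+1)^{-m}$.

Uniqueness questions for spline moments belong to the classical theory of perfect splines and weak Chebyshev systems [4, 6, 9], and they reappear in the sampling of bilevel signals [13]. The uniqueness criterion in Theorem 2.4 is of this classical kind; the contribution here is the rates. Successive supporting hyperplanes are used in Favard's interpolation procedure [1] and in the facial reduction of Borwein and Wolkowicz [3]. Sturm [12] showed that $k$ reduction steps give an error bound with exponent $2^{-k}$ for linear matrix inequalities, and that this can be attained. Our upper bounds borrow that idea. For splines, however, the number of steps does not determine the exponent, and the steps must be weighted and taken in the right order. When this is done, the resulting bound is attained for each individual density.

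## 2. THE MAIN RESULT

Fix knots $\xi_0<\dots<\xi_m$, and give $S=[\xi_0,\xi_m]$ Lebesgue measure. The *cells* are the intervals $E_i=[\xi_{i-1},\xi_i]$. Fix integers $d\ge1$ and $\nu_l\in\{1,\dots,d\}$ for $0<l<m$, and put $\kappa_l=\nu_l+1$. The weights are a basis for the space $V$ of functions that are polynomials of degree at most $d$ on each cell and have class $C^{\nu_l-1}$ at $\xi_l$. The knots are *simple* if every $\nu_l=d$. A *knot interval* is an interval $J=[\xi_i,\xi_j]$ with $i<j$, and we write

$$D(J)=\dim V|_J=d+1+\sum_{i<l<j}(d+1-\nu_l).\tag{2.1}$$

Suppose that $\bar x$ is a *step density*, that is, the characteristic function of a finite union of intervals. Let $T\subset(\xi_0,\xi_m)$ be its set of jumps, null sets being ignored.

Given a set $P$ of interior knots, called *cuts*, let $V_P$ be the space obtained from $V$ by dropping all continuity conditions at the points of $P$. A cell is *visible* for $P$ if some function in $V_P$ vanishes on $T\setminus P$ without vanishing identically on that cell. Enlarging $P$ keeps visible cells visible. Lemmas 2.7 and 2.9(a) will show that visibility can be decided by counting jumps.

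Now run a clock through the times $t=1,2,\dots$, starting with no cuts. Let $t_i$ be the first time at which $E_i$ is visible ($t_i=\infty$ if there is none), and cut the knot $\xi_l$ at time

$$r_l=\kappa_l\min\{t_l,t_{l+1}\}.\tag{2.2}$$

Since $\kappa_l\ge2$, the set $P(t)=\{\xi_l\mid r_l\le t\}$ depends only on events before time $t$, so the procedure is well defined. For $\tau\in T$ put

$$\gamma(\tau)=\begin{cases}2t_i,&\tau\in\operatorname{int}E_i,\\ \min\{r_l,\ 2\max\{t_l,t_{l+1}\}\},&\tau=\xi_l.\end{cases}\tag{2.3}$$

Finally, let $\gamma$ be the largest of the numbers $t_i$ and $\gamma(\tau)$.

**THEOREM 2.4.** *A density $\bar x$ is determined if and only if it is a step density satisfying*

$$\#(T\cap\operatorname{int}J)<D(J)\quad\text{for every knot interval }J.\tag{2.5}$$

*In that case $\gamma$ is finite, and there are constants $c,C>0$, depending on $\bar x$, the weights and the norm, such that*

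$$c\,\delta^{1/\gamma}\le\omega(\delta)\le C\delta^{1/\gamma}\qquad(0\le\delta\le1).$$

We prepare for the proof with several lemmas. Write $Au$ for the functional $v\mapsto\int vu$ on $V$, so that the moment error of $x$ is $\|A(x-\bar x)\|$ for a suitable norm. Let $U$ be the set of differences $x-\bar x$, with $x$ a density. This set is convex and contains $0$. For a step density put $\sigma=2\bar x-1$. Then $|u|=-\sigma u\le1$ for all $u\in U$, so there is no cancellation when elements of $U$ are added.

The first lemma is the supporting hyperplane argument of [8].

**LEMMA 2.6.** *Let $\bar x$ be determined and let $R$ be a nonempty union of cells. Then there is $g\in V$, not identically zero on $R$, such that $\bar x=1$ a.e. on $R\cap\{g>0\}$ and $\bar x=0$ a.e. on $R\cap\{g<0\}$.*

*Proof.* The functionals induced on $V|_R$ by densities on $R$ form a convex set. If the functional of $\bar x$ were an interior point, it would be a proper convex combination of the functional of the constant $1/2$ and that of another density. It would therefore be induced by a density bounded away from $0$ and $1$. We could add to that density any small bounded function on $R$ orthogonal to $V$, contradicting determinacy. Hence there is a nonzero $g\in V|_R$ with $\int_Rg(x-\bar x)\le0$ for all densities $x$. ∎

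We need some standard facts about B-splines [2, Chaps. IX and XIII]. For a knot interval $I$, let $B_1,\dots,B_N$ be the B-spline basis of $V|_I$, formed with distinct auxiliary knots strictly outside $I$, so that the ends of $I$ are not treated as knots.

Each $B_j$ is positive on an open interval and zero elsewhere, and both ends of these intervals are nondecreasing in $j$. Exactly $\nu_l$ of the $B_j$ are nonzero at a knot $\xi_l$ interior to $I$. Those not identically zero on a knot interval $J\subset I$ form a basis for $V|_J$. For increasing points $z_p$, all minors of the matrix $(B_j(z_p))$ are nonnegative.

Call a finite multiset $Z\subset I$ *admissible* if each knot $\xi_l$ interior to $I$ occurs at most $\nu_l$ times and no point occurs more than $d+1$ times. Associate with a point $z$ of multiplicity $k$ the functionals $v(z),\dots,v^{(k-1)}(z)$. Call $Z$ *independent* if all these functionals are linearly independent on $V|_I$. The theorem of Schoenberg and Whitney [11], as extended by Karlin and Ziegler [7], states that an admissible multiset $z_1\le\dots\le z_N$ is independent exactly when $B_j(z_j)\ne0$ for every $j$. We use it in the following form.

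**LEMMA 2.7.** *An admissible multiset $Z\subset I$ is independent if and only if*

$$\#(Z\cap J)\le D(J)\quad\text{for every knot interval }J\subset I.\tag{2.8}$$

*Proof.* Necessity is clear. For sufficiency, we first assign distinct B-splines to the points of $Z$, each nonzero at its point.

The B-splines that are nonzero at a given point have consecutive indices. It is therefore enough to check Hall's marriage condition for a submultiset $Z'$ whose associated indices form a single run. If $Z'$ is concentrated at a knot $\xi_l$ interior to $I$, the run has length $\nu_l$. Otherwise it has length $D(J)$, where $J$ is the smallest knot interval containing $Z'$. In either case Hall's condition holds.

For each unassigned B-spline, add a new point of $I$, not a knot, at which it is nonzero. Since the supports are ordered, any two assignments that are out of order can be exchanged. The Schoenberg–Whitney theorem then shows that the enlarged multiset is independent. ∎

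Now fix a step density and a set of cuts $P$. The cuts divide $S$ into knot intervals, which we call *pieces*. For a piece $I$, put $T_I=T\cap\operatorname{int}I$, and let $W$ be the space of functions in $V|_I$ vanishing on $T_I$. Choose a maximal independent subset $Z$ of $T_I$. Then $W$ is also the space of functions in $V|_I$ vanishing on $Z$. Call a knot interval $J\subset I$ *tight* if $\#(Z\cap J)=D(J)$, and let $H$ be the union of the tight intervals.

**LEMMA 2.9.** (a) *The set $H$ is the union of the invisible cells of $I$.*

(b) *There is $g\in V|_I$ that vanishes on $H$ and satisfies $\sigma g\ge0$ a.e., with the following property. For each visible cell $E\subset I$ and each $s\in E$, the order of vanishing of the polynomial $g|_E$ at $s$ is*

- *zero, if $s\notin H\cup T_I$;*
- *at most $1$, if $s\in T_I\setminus H$;*
- *at most $\nu_l$, if $s\in H$, in which case $s$ is a knot $\xi_l$ interior to $I$.*

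*Proof.* If $J$ is tight, evaluation on $Z\cap J$ is an isomorphism from $V|_J$ onto $\mathbb R^{D(J)}$. Hence $W$ vanishes on $H$. If $s\in I\setminus(H\cup Z)$, then $Z\cup\{s\}$ satisfies (2.8), so $w(s)\ne0$ for some $w\in W$. This proves (a), and also shows that $T_I\setminus H=Z\setminus H$.

Write $Z=\{z_1<\dots<z_q\}$. If $q=N$ then $H=I$ and we take $g=0$. Otherwise, for each set $L$ of $q+1$ indices, let $g_L(s)$ be the determinant of the values of $B_j$, $j\in L$, at the points $s,z_1,\dots,z_q$.

These functions lie in $W$, and they span it. Indeed, if $L_0$ indexes a nonzero $q\times q$ minor at $Z$, the $N-q$ functions $g_{L_0\cup\{j\}}$, $j\notin L_0$, are linearly independent. Since minors at increasing points are nonnegative,

$$(-1)^{\#\{p\,\mid\, z_p<s\}}\,g_L(s)\ge0.$$

Thus $G=\sum_Lg_L$ satisfies $|G|=\sum_L|g_L|$, and each $w\in W$ is bounded in absolute value by a constant multiple of $|G|$.

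On each component of $I\setminus H$, the product $\sigma G$ has one sign a.e. Multiply $G$ by $\pm1$ on each component to make that sign nonnegative, and call the result $g$. It lies in $V|_I$ because $G$ vanishes on the cells between the components.

It remains to find, in each of the three cases, some $w\in W$ whose order of vanishing at $s$ is within the stated bound. The first case was settled above. If $s\in T_I\setminus H$, then doubling $s$ in $Z$ preserves (2.8). This gives $w\in W$ with $w'(s)=1$, unless $s$ is a knot $\xi_l$ with $\nu_l=1$.

In this exceptional case, and in the third case, $s=\xi_l$, and by symmetry we may suppose that $E$ lies to the right of $s$. We claim that each knot interval $J'\subset I$ starting at $s$ satisfies

$$\#\big((Z\cap J')\setminus\{s\}\big)\le D(J')-\nu_l-1.$$

In the exceptional case this holds because $s\in Z$ and $J'$ is not tight. In the third case some tight interval $J$ ends at $s$. The interval $J\cup J'$ contains $E$, so it is not tight, and the claim follows from $D(J\cup J')=D(J)+D(J')-\nu_l$.

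Apply Lemma 2.7 on $I'=I\cap[s,\infty)$ to the points of $Z$ to the right of $s$, together with $s$ repeated $\nu_l+1$ times. We obtain a spline on $I'$ that vanishes on $Z\cap I'$ and has a zero of order exactly $\nu_l$ at $s$. Its extension by zero lies in $W$. ∎

Let $g_t\in V_{P(t)}$ be the function obtained by applying Lemma 2.9 to every piece at time $t$. We turn these functions into error bounds by a variant of the estimate in [8].

**LEMMA 2.10.** *Let $p$ be a polynomial whose zeros in a compact interval $K$ have order at most $k\ge0$. There is a constant $C$ such that, whenever $|u|\le1$,*

$$\int_K|u|\le C\Big(\int_K|pu|\Big)^{1/(k+1)}.$$

*For $k=d$, one constant serves for all $p$ of degree at most $d$ with $\max_K|p|=1$.*

*Proof.* The case $k=0$ is clear. Otherwise $K\cap\{|p|\le\varepsilon\}$ has measure at most $C'\varepsilon^{1/k}$. In the last situation of the statement, Remez's inequality allows $C'$ to be four times the length of $K$. Hence $\int_K|u|\le C'\varepsilon^{1/k}+\varepsilon^{-1}\int_K|pu|$, and we optimize over $\varepsilon$. ∎

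In the next two lemmas $\bar x$ is a step density, $u\in U$ and $\|Au\|\le\delta\le1$. The implied constants do not depend on $u$ or $\delta$.

**LEMMA 2.11.** *For each time $t$ and each $v\in V_{P(t)}$ we have $\int vu=O(\delta^{1/t})$. In particular, $\int|g_tu|=O(\delta^{1/t})$.*

*Proof.* The second assertion follows from the first, since $|g_tu|=-g_tu$ a.e. We prove the first by induction, the case $t=1$ being the hypothesis on $u$.

The space $V_{P(t)}$ is spanned by $V$ and the functions $p\chi_{\{s>\xi_l\}}$, where $p$ is a polynomial of degree at most $d$ and $\xi_l\in P(t)$. Fix such a knot and put $t'=\min\{t_l,t_{l+1}\}$, so that $\kappa_lt'\le t$. At time $t'$, the knot $\xi_l$ is interior to a piece $I$.

Modulo $V_{P(t')}$, the function $p\chi_{\{s>\xi_l\}}$ is a combination of functions $B\chi_{\{s>\xi_l\}}$. Here $B$ is a B-spline of $I$, taken to be zero outside $I$, with $B(\xi_l)\neq0$. By induction $\int Bu=O(\delta^{1/t'})$. It therefore suffices to bound the integral of $Bu$ on *one* side of $\xi_l$.

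Let $\Omega$ be the maximal interval in $I$ that is a union of cells visible at time $t'$ and contains $\xi_l$. The function $g_{t'}\chi_\Omega$ is a nonzero element of $V|_I$. Any B-spline $B^*$ occurring in its expansion vanishes on $I\setminus\Omega$, by the linear independence of B-splines on cells.

Suppose that the index of $B$ is at most that of $B^*$; otherwise interchange left and right. Then $B$ vanishes beyond the right end $\xi'$ of $\Omega$. If $\xi'=\xi_j$ is interior to $I$, then $B$ vanishes there to order at least $\nu_j$, so Lemma 2.9 gives $|B|\le C|g_{t'}|$ on a left neighbourhood of $\xi'$. On the rest of $[\xi_l,\xi']$, all zeros of $g_{t'}$ have order at most $\nu_l$. The induction hypothesis and Lemma 2.10, applied cell by cell, give

$$\int_{\xi_l}^{\xi'}|Bu|=O(\delta^{1/t'})+O(\delta^{1/(\kappa_lt')})=O(\delta^{1/t}).\qquad∎$$

**LEMMA 2.12.** *If every $t_i$ is finite, then $\|u\|_1=O(\delta^{1/\gamma})$.*

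*Proof.* By compactness it suffices to bound $\int|u|$ near each point $s\in S$. In each case we apply Lemmas 2.9–2.11 at a suitable time.

If $s$ belongs to only one cell $E_i$, we use time $t_i$. The bound is $O(\delta^{1/(2t_i)})$ when $s$ is a jump, and $O(\delta^{1/t_i})$ otherwise.

Now let $s=\xi_l$ be an interior knot, and let $t'\le t''$ be the times of the adjacent cells. Suppose first that $r_l\le t''$. On the side of the earlier cell, time $t'$ gives $O(\delta^{1/r_l})$. On the other side, $s$ is the end of a piece at time $t''$, and we get $O(\delta^{1/t''})$. Both bounds suffice, since $t''\le\gamma$.

Suppose instead that $r_l>t''$. At time $t''$ both cells are visible and $s$ is uncut. This gives $O(\delta^{1/t''})$ if $s\notin T$, and $O(\delta^{1/(2t'')})$ if $s\in T$. At time $r_l$ both cells are visible and $s$ is cut, which gives $O(\delta^{1/r_l})$. For a jump, the better of the last two bounds is $O(\delta^{1/\gamma(s)})$. ∎

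For the lower bound we run the clock backwards, cancelling moment errors by moving jumps. Say that a linear functional on $V$ is *carried by* a knot interval $J$ if its value at $v$ depends only on $v|_J$. Let $v^J$ denote the extension of $v|_J$ to $S$ obtained by continuing its first and last polynomial pieces.

**LEMMA 2.13.** *Let $\bar x$ be a step density.*

(a) *Suppose that a knot interval $J$ contains an independent set of $D(J)$ jumps $z_p$. For every sufficiently small functional $\phi$ carried by $J$, there is $u\in U$, supported within distance $O(\|\phi\|)$ of the points $z_p$, such that $\int v^Ju=-\phi(v)$ for all $v\in V$.*

(b) *Suppose that $|u|\le1$, that $u$ is supported in $[\xi_l-h,\xi_l+h]$ with $h$ small, and that $E$ is $E_l$ or $E_{l+1}$. Then $v\mapsto\int(v-v^E)u$ is the sum of a functional carried by $E_l$ and one carried by $E_{l+1}$, each of norm $O(h^{\kappa_l})$.*

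*Proof.* (a) Move each jump $z_p$ to $z_p+h_p$, and let $u$ be the resulting change in $\bar x$. Then

$$\int v^Ju=\sum_p\pm\int_{z_p}^{z_p+h_p}v^J.$$

Since $v^J$ is continuous, this defines a $C^1$ map from a neighbourhood of $0$ in $\mathbb R^{D(J)}$ to $(V|_J)^*$. Its derivative at $0$ is invertible by independence, so the inverse function theorem applies.

(b) The difference $v-v^E$ vanishes on $E$. On the other cell it equals

$$\pm\sum_{j=\nu_l}^d\frac{v^{(j)}(\xi_l+)-v^{(j)}(\xi_l-)}{j!}\,(s-\xi_l)^j.$$

Integrate against $u$, and separate the left and right derivatives. ∎

Call a family of functionals $\phi_\delta$, defined for small $\delta>0$, *removable* if there are a constant $c\in(0,1]$ and elements $u_\delta\in U$ with

$$c\,\phi_\delta+Au_\delta=O(\delta).$$

Because $U$ is convex and contains $0$, we may decrease $c$ and take averages. Consequently a finite sum of removable families is removable. For the same reason, $\phi_\delta$ is removable if $\phi_\delta+Au_\delta$ is removable for some $u_\delta\in U$.

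**LEMMA 2.14.** *If $\phi_\delta$ is carried by $E_i$ and $\phi_\delta=O(\delta^{1/\theta})$, where $0<\theta\le t_i<\infty$, then $\phi_\delta$ is removable.*

*Proof.* We assume that all the cell times are finite, as they will be in the application. For $\theta\le1$, take $u_\delta=0$. Assume the result for all cells when $\theta\le2^k$, and let $1<\theta\le2^{k+1}$.

At the last integer time before $\theta$, the cell $E_i$ is invisible. It therefore lies in a tight interval $J$. Apply Lemma 2.13(a) to the jumps in $Z\cap J$, obtaining $u_\delta\in U$ with

$$(\phi_\delta+Au_\delta)(v)=\int(v-v^J)u_\delta.$$

Only a jump of $Z$ at an end of $J$ can contribute to this integral. Such a jump is a knot $\xi_l$ that has not yet been cut, so $r_l\ge\theta$.

By Lemma 2.13(b), its contribution is a sum of functionals carried by $E_l$ and $E_{l+1}$, of norm $O(\delta^{\kappa_l/\theta})$. By (2.2),

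$$\theta/\kappa_l\le\min\{t_l,t_{l+1}\},$$

and also $\theta/\kappa_l\le2^k$. These functionals are removable by induction, and hence so is $\phi_\delta$. ∎

*Proof of Theorem 2.4.* Suppose that $\bar x$ is determined. Lemma 2.6, applied to single cells, shows that it is a step density. If (2.5) fails, let $J=[\alpha,\beta]$ be a minimal interval for which it fails, and choose $D(J)$ jumps interior to $J$.

We check that these jumps satisfy (2.8). A proper knot subinterval $J'=[\alpha',\beta']$ has at most $D(J')-1$ interior jumps, which suffices if it shares an end with $J$. Otherwise, inclusion–exclusion and (2.1) bound the number of its interior jumps by

$$\big(D([\alpha,\beta'])-1\big)+\big(D([\alpha',\beta])-1\big)-D(J)=D(J')-2,$$

which again suffices.

Now take $u^0=-\varepsilon\sigma\chi_J$ with $\varepsilon>0$ small. Lemma 2.13(a) gives $u\in U$, supported in $J$, with $Au=-Au^0$. Then $(u+u^0)/2$ is a nonzero element of $U$ with zero moments. This contradiction proves (2.5).

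Conversely, assume (2.5). If some cells are never visible, let $J$ be a maximal run of such cells. No knot interior to $J$ is ever cut, while each end of $J$ is either an end of $S$ or is eventually cut. So $J$ is eventually a piece with $W=\{0\}$, and it must have at least $D(J)$ interior jumps. This contradicts (2.5). Thus all the times are finite, and Lemma 2.12 gives both determinacy and the upper bound.

For the lower bound put $h=\delta^{1/\gamma}$. We find $u^0_\delta\in U$ such that $\|u_\delta^0\|_1\asymp h$ and $Au^0_\delta$ is removable.

If $\gamma=t_i$, take $u^0_\delta=-h\sigma\chi_{E_i}$ and apply Lemma 2.14 with $\theta=\gamma$.

Otherwise $\gamma=\gamma(\tau)$ for some jump $\tau$, and we take $u^0_\delta=-\sigma\chi_{[\tau-h,\tau+h]}$. Let $E$ be a cell containing $\tau$, the one with the later time if there are two. Since $u_\delta^0$ is odd about $\tau$, the functional $v\mapsto\int v^Eu^0_\delta$ has norm $O(h^2)$. It is carried by $E$, so by (2.3) it is removable, with $\theta=\gamma/2$. If $\tau$ is not a knot, this functional is $Au_\delta^0$. If $\tau=\xi_l$, the remainder is removable by Lemmas 2.13(b) and 2.14, with $\theta=\gamma/\kappa_l\le\min\{t_l,t_{l+1}\}$.

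Hence there are $c\in(0,1]$ and $u_\delta\in U$ for which $(cu^0_\delta+u_\delta)/2\in U$ has moments of size $O(\delta)$. As there is no cancellation, its $L_1$ norm is at least $c\|u_\delta^0\|_1/2$. Rescaling $\delta$ gives the lower bound for small $\delta$, and monotonicity of $\omega$ extends it to $\delta\le1$. ∎

Note that the hypotheses of [8] hold exactly when every $t_i=1$. In that case $g_1$ has finitely many zeros, each of order one on the cells containing it. Conversely, if $\bar x=\chi_{\{g>0\}}$ with $g\in V$ nonzero a.e., then $g$ vanishes on $T$ and makes every cell visible.

**Example.** For the alternating density of Section 1, each $\kappa_l=2$ and every interior knot is a jump. The two end cells are visible at time $1$, the next two at time $2$, the next two at time $4$, and so on. Thus $t_i=2^{\min\{i-1,\,m-i\}}$ and $\gamma(\xi_l)=2\min\{t_l,t_{l+1}\}$, which gives $\gamma=2^{\lfloor m/2\rfloor}$.

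**Example.** Take $m=3$ and $d\ge2$, and let $\bar x$ jump at both interior knots but nowhere inside the outer cells. Then $t_1=t_3=1$. If the middle cell has $d-1$ interior jumps, either cut makes it visible, and $\gamma=2\min\{\kappa_1,\kappa_2\}$. If it has $d$ interior jumps, both cuts are needed, and $\gamma=2\max\{\kappa_1,\kappa_2\}$. In both cases two supporting hyperplanes identify $\bar x$, one for the outer cells and one for the middle cell.

## 3. THE WORST CASE

We first describe the exponents that can occur.

**COROLLARY 3.1.** *For every determined density, $\gamma$ equals $\prod_{l\in Q}\kappa_l$ or $2\prod_{l\in Q}\kappa_l$ for some $Q\subset\{1,\dots,m-1\}$. Every value $2\prod_{l\in Q}\kappa_l$ occurs, so the largest value of $\gamma$ is $2\kappa_1\cdots\kappa_{m-1}$. For simple knots, the values taken at nonconstant determined densities are exactly*

$$2(d+1)^k,\qquad k=0,1,\dots,m-1.$$

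*Proof.* A cell time greater than $1$ is a cut time, and each cut time $r_l$ is $\kappa_l$ times a smaller cell time. Tracing backwards, we meet strictly decreasing cut times, and hence distinct knots. This proves the first assertion.

Given $Q$, place $d$ jumps inside $E_1$. For $0<l<m$, place $d-\nu_l$ jumps inside $E_{l+1}$, and one further jump, at $\xi_l$ if $l\in Q$ and inside $E_{l+1}$ otherwise. For $J=[\xi_i,\xi_j]$, the number of jumps in $[\xi_i,\xi_j)$ is then $D(J)-1$ if $i=0$, and $D(J)-\nu_i$ if $i>0$. Thus (2.5) holds, and $T$ satisfies (2.8).

In a piece $[\xi_0,\xi_j]$, every tight interval ends at some $\xi_l$ with $l\in Q$ and $l<j$, and each such $[\xi_0,\xi_l]$ is tight. List $Q$ as $l_1>\dots>l_k$. The cells to the right of $\xi_{l_1}$ have time $1$, those between $\xi_{l_2}$ and $\xi_{l_1}$ have time $\kappa_{l_1}$, and so on. The largest time is $t_1=\prod_{l\in Q}\kappa_l$. Since $E_1$ has an interior jump, $\gamma=2t_1$.

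Now let the knots be simple and $\bar x$ nonconstant. If $d=1$, then $\gamma$ is a power of $2$ between $2$ and $2^m$, as required. If $d\ge2$, write $t^*=\max_it_i=(d+1)^k$, and note that $\gamma\le2t^*$. For $k=0$, any jump gives equality. For $k>0$, take a tight interval at time $t^*-1$. All its cells have time $t^*$, and it has at least $d-1\ge1$ interior jumps. Any of these has $\gamma(\tau)=2t^*$. ∎

Unless every $t_i=1$, some jump lies exactly on a knot. Indeed, if no jump does, then (2.5) excludes tight intervals at time $1$. One might hope that the small exponents are therefore exceptional. The next result shows that they persist nearby as soon as we ask for uniform constants. We write $\omega_{\bar x}$ for the function (1.1).

**THEOREM 3.2.** *There are constants $c,C>0$, depending only on the weights and the norm, such that for all sufficiently small $\delta>0$,*

$$c\,\delta^{1/(d+1)^m}\le\sup_{\bar x\ \mathrm{determined}}\omega_{\bar x}(\delta)\le C\delta^{1/(d+1)^m}.$$

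*The same bounds hold if the supremum is restricted to determined densities with every $t_i=1$, each of which satisfies the hypotheses of* [8].

*Proof.* Let $\bar x$ be determined, $u\in U$ and $\|Au\|\le\delta\le1$. Suppose that $R$ is a union of $m-k>0$ cells and that

$$\int_{S\setminus R}|u|=O\big(\delta^{1/(d+1)^k}\big),$$

as is trivially true for $k=0$. Take $g$ from Lemma 2.6, normalized by $\max_R|g|=1$. There are only finitely many possible sets $R$, so we may choose the extension of $g|_R$ to $V$ to be bounded independently of $\bar x$. Then

$$\int_R|gu|\le\Big|\int_Sgu\Big|+\int_{S\setminus R}|gu|=O\big(\delta^{1/(d+1)^k}\big).$$

On a cell of $R$ where $|g|$ attains the value $1$, Lemma 2.10 gives $\int|u|=O(\delta^{1/(d+1)^{k+1}})$, with a uniform constant. Remove this cell from $R$. After $m$ steps we have the upper bound.

For the lower bound we let jumps cluster at the knots. Put $\nu_0=0$. For $0\le l<m$, let $p_l$ have least $L_1[0,1]$ norm among the polynomials $y^d+\sum_{j=\nu_l}^{d-1}c_jy^j$, and put $f_l=\operatorname{sign}p_l$. Differentiating the norm with respect to the coefficients gives

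$$\int_0^1f_l\,y^j\,dy=0\quad(\nu_l\le j<d),\qquad b_l:=\int_0^1f_l\,y^d\,dy=\int_0^1|p_l|>0.\tag{3.3}$$

The function $f_l$ has exactly $d-\nu_l$ sign changes $y_i$ in $(0,1)$. It cannot have more, and if it had fewer, the polynomial $y^{\nu_l}\prod_i(y-y_i)$ would contradict (3.3). In particular, $f_l=1$ near $y=1$.

For $l\ge1$ we also need to know that $\int_0^1f_l$ is nonzero, with sign $f_l(0+)$. By interpolation, choose a polynomial $q=1+\sum_{j=\nu_l}^{d-1}c_j'y^j$ vanishing at the points $y_i$. By Descartes' rule of signs, these are its only positive zeros, and they are simple. Hence $f_lq$ has the constant sign $f_l(0+)$ a.e., while $\int f_l=\int f_lq$ by (3.3).

Choose signs $e_l=\pm1$ with $e_{l+1}f_{l+1}(0+)=-e_l$. Given small numbers $h_l>0$, put $K_l=[\xi_l,\xi_l+h_l]$, and define $\bar x=(1+\sigma)/2$ by

$$\sigma(s)=e_lf_l\Big(\frac{s-\xi_l}{h_l}\Big)\ \text{ on }K_l,\qquad \sigma(s)=e_l\ \text{ on }E_{l+1}\setminus K_l.$$

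This is a density of the kind constructed in Corollary 3.1, with $Q=\{1,\dots,m-1\}$, so it is determined. Consider

$$u=\sum_lu_l,\qquad u_l=(-\sigma/2+w_l)\chi_{K_l},$$

which lies in $U$ provided that every $|w_l|\le1/2$.

The functions $(s-\xi_l)_+^j$, for $0\le l<m$ and $\nu_l\le j\le d$, form a basis for $V$. Only the $u_p$ with $p\ge l$ contribute to the corresponding moments of $u$. We may therefore choose $h_l$ and $w_l$ in decreasing order of $l$. We shall arrange that

$$h_l\asymp\delta^{1/(d+1)^{m-l}},\qquad \|w_l\|_\infty=O(h_l).$$

Start with $h_{m-1}=\delta^{1/(d+1)}$ and $w_{m-1}=0$. By (3.3), the moments with $l=m-1$ are $O(\delta)$. Once the choices have been made for $p>l$, put

$$M_j=\sum_{p>l}\int(s-\xi_l)^ju_p.$$

Each $M_j$ is $O(h_{l+1})$, and

$$M_d\sim-\tfrac12(\xi_{l+1}-\xi_l)^d\,e_{l+1}h_{l+1}\int_0^1f_{l+1}\qquad\text{as }\delta\downarrow0.$$

The right-hand side has sign $e_l$. We can therefore define $h_l>0$ by $\frac12e_lb_lh_l^{d+1}=M_d$, and then $h_l^{d+1}\asymp h_{l+1}$.

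Let $\psi_0,\dots,\psi_d$ be the polynomials of degree at most $d$ biorthogonal to $1,y,\dots,y^d$ on $[0,1]$, and put

$$w_l(s)=-\sum_{j=\nu_l}^{d-1}M_jh_l^{-j-1}\,\psi_j\Big(\frac{s-\xi_l}{h_l}\Big)\qquad(s\in K_l).$$

Then $\|w_l\|_\infty=O(h_{l+1}h_l^{-d})=O(h_l)$. By (3.3), $\int(s-\xi_l)_+^ju=0$ for $\nu_l\le j\le d$. This completes the construction.

For small $\delta$ we now have a density $x=\bar x+u$ with

$$\|A(x-\bar x)\|=O(\delta),\qquad\|x-\bar x\|_1\ge h_0/4\asymp\delta^{1/(d+1)^m}.$$

Finally, keep $x$ fixed and move the jumps of $\bar x$ at the knots slightly to the right. The new density is of the kind constructed in Corollary 3.1 with $Q=\emptyset$, so all its cell times equal $1$. For a sufficiently small shift, both estimates survive up to constant factors. Rescaling $\delta$ completes the proof. ∎
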